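# A fundamental lemma for shifted-affine LPV systems under stationary input-output noise of unknown law and spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental lemma of Verhoek, Markovsky, Haesaert and Tóth uses one rank test to decide whether a noise-free record represents the finite-horizon behavior of a *linear parameter-varying* (LPV) system with shifted-affine dependence. We remove the requirement that inputs and outputs be noise free. The scheduling is measured exactly, all signals are stationary and ergodic with finite variance, and the additive noise has zero mean and is independent of the noise-free signals. Its size, law and spectrum are unknown. We multiply the Hankel matrix by an explicit weight and prove that the resulting representation is consistent if and only if a numerical rank test is passed asymptotically. Under mixing and moment conditions, the error from $N$ samples is then of order $N^{-1/2}$. For generic systems with $m$ inputs, $n_y$ outputs and lag at least $2\lceil m/n_y\rceil$, and scheduling windows not confined to a quadric, the test is passed exactly when the unobserved noise-free data represent the behavior. For reachable single-input single-output systems, with a persistently exciting input independent of a Markov scheduling signal that has a density, a second estimator succeeds as soon as one coefficient depends on the scheduling. For the stable time-invariant systems in that class, no method succeeds for all such noise. We also correct the rank in the noise-free lemma for systems with static laws.

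## I. Introduction

Willems' fundamental lemma [2] and its rank form [3] describe the trajectories of a *linear time-invariant* (LTI) system by a Hankel matrix of data. Building on [4], Verhoek, Markovsky, Haesaert and Tóth [1] obtained a counterpart for LPV systems with *shifted-affine* dependence (LPV-SA systems). Their Theorem 1 states that a record represents all trajectories of length $L$ if and only if the Hankel matrix of $\mathrm{col}(w,p\otimes w)$ has rank $n+(m+n_pn_w)L$. Wang and Angeli [5] give a version for several input-state records. Both statements concern exact data, and [1] names noisy data as an open direction.

Existing treatments of noise need information about it. The LPV control designs in [5], [6] start from known noise bounds. The consistent LPV identification methods in [7]–[9] address noise on the output, and in part on the scheduling, with the input known. The moment correction in [10] recovers polynomial laws under Gaussian noise of known covariance. For LTI systems, [11] treats noisy inputs and outputs using a large collection of data fragments. In the LTI case some side information is unavoidable, because a system is not identifiable when input and output both carry noise of unknown spectrum [12], [13].

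We show that parameter variation removes this obstruction. Given the scheduling, the second moment of the measurements is the sum of a constant noise term and a signal term whose image lies in a moving subspace. If the subspace moves enough, the two terms can be separated.

Separating a varying covariance from a constant one is an established idea. It underlies identification through heteroskedasticity [14], [15], covariance differencing in array processing [16], and errors-in-variables estimation from clustered data [17]. Our use of Fourier test functions for conditional moments follows [18]. What we add is that the LPV dynamics supply the required variation within one stationary experiment, and that generically no excitation is lost. The contributions are as follows.

- **C1:** A weighted Hankel representation, computed by linear algebra from exact scheduling and noisy input-output data, with a finite-sample error bound under fourth-moment conditions.
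- **C2:** A necessary and sufficient rank test for its consistency on stationary ergodic data. For generic systems with lag at least $2\lceil m/n_y\rceil$ and quadratically exciting scheduling, the test is equivalent to the noise-free one.
- **C3:** For reachable single-input single-output (SISO) systems in the open-loop experiment of Assumption 2, a proof that any scheduling dependence permits recovery. In the stable LTI case, recovery is impossible for some noise.
- **C4:** The exact value of the rank in [1, Thm. 1], including systems with static laws, for which the value in [1] can be unattainable.

Section II states the problem, and Section III gives the required properties of LPV-SA behaviors. Section IV contains the main results. Sections V–VII cover simulation, examples and conclusions. The longer proofs are in the appendices.

*Notation:* Norms are Euclidean, Hilbert or induced norms, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\otimes$, $\circ$ and $X^+$ denote the tensor product, the entrywise product and the pseudoinverse. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$, and $\mathrm{gap}(\mathcal U,\mathcal V)=\|\Pi_{\mathcal U}-\Pi_{\mathcal V}\|$. We write $\ker_\tau X$ for the span of the eigenvectors of $X^\top X$ with eigenvalue at most $\tau^2$. The statement $X_M=O_P(\rho_M)$ means that $X_M/\rho_M$ is bounded in probability.

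## II. Problem formulation

### A. System definition and behaviors

Let $w=\mathrm{col}(u,y)$ have $m\ge1$ inputs and $n_y$ outputs, and put $n_w=m+n_y$. The scheduling set $\mathbb P\subset\mathbb R^{n_p}$ is compact and lies in no affine hyperplane. The behavior $\mathfrak B$ consists of the solutions on $\mathbb Z$ of

$$\sum_{i=0}^{\ell} r_i(p(k-i))\,w(k-i)=0,\qquad r_i(\pi)=r_{i,0}+\sum_{j=1}^{n_p}\pi_jr_{i,j}\in\mathbb R^{n_y\times n_w}, \tag{1}$$

where $\ell\ge1$. As in [1, Sec. III], the leading output coefficient is the identity: $r_0(\pi)=[-b_0(\pi)\ \ I]$. On a finite interval, $R(p)w=0$ collects the equations (1) whose samples all lie in that interval.

With $w'(k)=\mathrm{col}(1,p(k))\otimes w(k)$, the direct realization used in [1] reads

$$x(k+1)=Ax(k)+Bw'(k),\qquad \eta\,w'(k)=Cx(k). \tag{2}$$

Here $A$ is the upward block shift on $\mathbb R^{n_y\ell}$, $C=[I\ 0\cdots0]$, $\eta w'=r_0(p)w$, and the $i$th block of $Bw'$ is $-r_i(p)w$. Let $\mathcal X$ be the span of the states that occur along $\mathfrak B$. The order of the system is $n=\dim\mathcal X$.

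For $p\in\mathbb P^L$, let $\mathfrak B_p$ be the span of the windows $w_{[1,L]}$ of trajectories whose scheduling on $[1,L]$ is $p$. Any past can be continued with any input and scheduling. Hence $\mathfrak B_p$ is the set of solutions of (2) with $x(1)\in\mathcal X$.

Define $\Lambda_pw=\mathrm{col}(w'(1),\dots,w'(L))$. The matrix $\Lambda_p$ is affine in $p$. The *lifted behavior* is

$$\mathcal V_L=\sum_{p\in\mathbb P^L}\Lambda_p\mathfrak B_p .$$

### B. Problem statement

Let $(\breve w,\breve p)\in\mathfrak B$. We observe $\breve p$ and $z=\breve w+e$ on $[1-2\ell,N+2\ell]$.

**Assumption 1.** The process $(\breve w,\breve p,e)$ is stationary and ergodic with finite second moments. The noise $e$ has zero mean and is independent of $(\breve w,\breve p)$.

The input and output noises may be colored, mutually correlated and larger than the signal. Signal and noise may each be Gaussian or not. The input may depend on the scheduling and on the noise-free output.

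**Problem 1.** Construct a representation of $\mathfrak B_p$, for all $p\in\mathbb P^L$, from $(z,\breve p)$.

**Problem 2.** Give a rank test for the consistency of this representation, and compare it with the test for noise-free data.

Put $M=N-L+1$. For $t=1,\dots,M$, let $w_t,p_t,e_t,z_t$ be the windows of $\breve w,\breve p,e,z$ on $[t,t+L-1]$. A bar denotes the same window extended by $2\ell$ samples on each side. The noise-free and measured Hankel matrices are

$$\mathcal H=[\Lambda_{p_1}w_1\ \cdots\ \Lambda_{p_M}w_M],\qquad \tilde{\mathcal H}=[\Lambda_{p_1}z_1\ \cdots\ \Lambda_{p_M}z_M].$$

## III. Properties of LPV-SA behaviors

### A. Dimension of the lifted behavior

**Lemma 1.** *Let $L\ge\ell$ and $m'=\dim(\mathcal V_1\cap\ker\eta)$. For all $p\in\mathbb P^L$,*

$$\dim\mathfrak B_p=n+mL,\qquad \mathfrak B_p=\{w:\Lambda_pw\in\mathcal V_L\},\qquad d_L:=\dim\mathcal V_L=n+m'L .$$

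*If $C\mathcal X=\mathbb R^{n_y}$, that is, if the system has no static law, then $m'=m+n_pn_w$.*

*Proof.* See Appendix A. ∎

In our notation, the representation of [1] is

$$\{w:\Lambda_pw\in\mathrm{image}\,\mathcal H\}. \tag{3}$$

By Lemma 1, it equals $\mathfrak B_p$ for all $p$ if and only if

$$\mathrm{rank}\,\mathcal H=d_L. \tag{4}$$

Without static laws, this is the condition of [1, Thm. 1]. Example 1 shows that the two can differ otherwise.

### B. Rigidity

The following property expresses that $\mathfrak B_p$ moves enough with $p$.

**Definition 1.** The system is *$L$-rigid* if every affine map $\bar p\mapsto s(\bar p)$ into signals on $[1-2\ell,L+2\ell]$ that satisfies $R(\bar p)s(\bar p)=0$ for all real $\bar p$ has zero samples on $[1,L]$.

An LTI system is never rigid, since each of its trajectories gives a constant map $s$.

**Lemma 2.** *Each of the following conditions implies $L$-rigidity for all $L$.*

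*(a) For some $j\ge1$, the matrix $R_j(\xi)=\sum_i r_{i,j}\xi^i$ has the following property: if $R_j(\xi)(c+\xi^\kappa c')\equiv0$ with $\kappa\ge1$ and $c,c'\in\mathbb R^{n_w}$, then $c=c'=0$.*

*(b) The state is measured ($\ell=1$, $b_0=0$), the matrix $\mathrm{col}(r_{1,1},\dots,r_{1,n_p})$ has full column rank, and the first $m$ columns of each $r_{1,j}$, $j\ge1$, are independent.*

*If $\ell\ge2\lceil m/n_y\rceil$, then (a) holds for all coefficients in (1) outside a proper algebraic set.*

*Proof.* See Appendix B. ∎

## IV. Data-driven representation from noisy data

### A. Data-driven representation

Noise typically gives $\tilde{\mathcal H}$ full row rank, so (3) becomes the whole space. Truncating its singular values leaves a bias in general, because the limit of $\tilde{\mathcal H}\tilde{\mathcal H}^\top/M$ contains the unknown term $\mathbb E[\Lambda_{p_t}e_te_t^\top\Lambda_{p_t}^\top]$.

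We use the fact that the conditional mean of $\Lambda_{p_t}e_t\bar e_t^\top$ given the scheduling is affine in $\bar p_t$, whatever the noise law. Weights orthogonal to affine functions therefore cancel it.

Let $a_t=\mathrm{col}(1,\bar p_t)$, and let $\Pi$ be the orthogonal projector onto $\ker[a_1\cdots a_M]$. Define the $M\times M$ matrices

$$K_{st}=\exp\!\big(-\tfrac12\|\bar p_s-\bar p_t\|^2\big),\qquad J_{st}=\bar z_s^\top\bar z_t,\qquad Z=\frac{I+(\Pi K\Pi)\circ J}{M^2}.$$

By the Schur product theorem, $Z$ is positive definite. The *weighted Hankel matrix* is

$$\mathcal W=\tilde{\mathcal H}Z^{1/2}.$$

Given a threshold $\tau\ge0$, let $\hat{\mathcal U}$ be the span of the left singular vectors of $\mathcal W$ with singular value above $\tau$. Write $\mathrm{rank}_\tau\mathcal W=\dim\hat{\mathcal U}$. The representation is

$$\hat{\mathfrak B}_p=\ker_\tau\big((I-\Pi_{\hat{\mathcal U}})\Lambda_p\big). \tag{5}$$

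If $e=0$ and $\tau=0$, then $\hat{\mathcal U}=\mathrm{image}\,\mathcal H$. In that case (5) coincides with (3) for every finite record, and the test $\mathrm{rank}_\tau\mathcal W=d_L$ is (4).

The next bound needs no stationarity of the noise-free record.

**Proposition 1.** *Let $L\ge\ell$, and let $(\breve w,\breve p)\in\mathfrak B$ be deterministic with $\|\bar w_t\|\le\beta$. Let $e$ be stationary with zero mean. Suppose that, for all deterministic $c_t$ and $C_t$,*

$$\mathrm{Var}\sum_t c_t^\top e_t\le\nu\sum_t\|c_t\|^2,\qquad \mathrm{Var}\sum_t e_t^\top C_t\bar e_t\le\nu^2\sum_t\|C_t\|_F^2 .$$

*For $\alpha\in(0,1)$, put $\lambda=\max_{p\in\mathbb P^L}\|\Lambda_p\|_F$ and*

$$\varepsilon^2=\frac{\lambda^2\nu\,\big(1+2\beta^2+2\nu n_w(L+4\ell)\big)}{\alpha M}.$$

*With probability at least $1-\alpha$, every $\tau\ge\varepsilon$ gives $\mathrm{rank}_\tau\mathcal W\le d_L$, and equality implies*

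$$\mathrm{gap}(\hat{\mathcal U},\mathcal V_L)\le\varepsilon/\sigma_{d_L}(\mathcal W),$$

*where $\sigma_{d_L}$ is the $d_L$th largest singular value.*

*Proof.* See Appendix C. ∎

A finite $\nu$ exists when the autocovariances of $e_t$ and of $e_t\otimes\bar e_t$ are absolutely summable.

### B. The LPV fundamental lemma

Let $\phi(\bar p)$ be the function $\omega\mapsto(\cos\omega^\top\bar p,\ \sin\omega^\top\bar p)$, viewed in $L^2$ of the standard Gaussian measure. Then $K_{st}=\langle\phi(\bar p_s),\phi(\bar p_t)\rangle$. Let $\rho_M\to0$, with $\rho_M\ge M^{-1/2}$, be such that the sample mean of

$$\mathrm{col}(1,\bar z_t\otimes\bar z_t)\otimes a_t\otimes\mathrm{col}(a_t,\phi(\bar p_t)) \tag{6}$$

differs from its expectation by $O_P(\rho_M)$. Under Assumption 1, such a sequence exists by the ergodic theorem. We choose thresholds with

$$\tau_M\to0,\qquad \rho_M/\tau_M\to0. \tag{7}$$

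For instance, suppose $z$ has moments of order $4+\delta$ for some $\delta>0$, and the strong mixing coefficients of $(z,\breve p)$ satisfy $\sum_k\alpha_k^{\delta/(4+\delta)}<\infty$. Davydov's inequality [19] states that $|\mathrm{Cov}(X,Y)|\le12\alpha^{1-2/q}\|X\|_q\|Y\|_q$ for $q>2$, where $\alpha$ is the mixing coefficient between $X$ and $Y$. Applying it with $q=2+\delta/2$ for each $\omega$ and integrating shows that one can take $\rho_M=M^{-1/2}$ and $\tau_M=M^{-1/4}$.

We call the scheduling *quadratically exciting* if no nonzero polynomial of degree at most two vanishes almost surely at $\bar p_t$. This holds, for example, when $\bar p_t$ has a density.

**Theorem 1 (LPV-SA fundamental lemma for noisy data).** *Let Assumption 1 hold, let $L\ge\ell$, and let $\tau=\tau_M$ satisfy (7). The following statements are equivalent:*

*(i) $\displaystyle\sup_{p\in\mathbb P^L}\mathrm{gap}(\hat{\mathfrak B}_p,\mathfrak B_p)=O_P(\rho_M)$.*

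*(ii) For each $p\in\mathbb P^L$, $\Pr[\dim\hat{\mathfrak B}_p=n+mL]\to1$.*

*(iii) For each $p\in\mathbb P^L$ and $w\in\mathfrak B_p$, $\mathrm{dist}(\Lambda_pw,\hat{\mathcal U})\to0$ in probability.*

*(iv) $\Pr[\mathrm{rank}_\tau\mathcal W=d_L]\to1$.*

*They imply:*

*(v) Almost surely, the noise-free data satisfy (4) for all large $N$.*

*If the system is $L$-rigid and the scheduling is quadratically exciting, then all five statements are equivalent.*

*Proof.* See Appendix D. ∎

Items (i)–(iv) correspond to the four items of [1, Thm. 1]. Item (v) does not involve $e$. Under the hypotheses of the last sentence, an experiment that is informative without noise therefore remains so under every noise allowed by Assumption 1. By Lemma 2, the rigidity hypothesis holds for generic systems with $\ell\ge2\lceil m/n_y\rceil$. The constant in (i) depends on the system, the experiment and the noise.

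### C. SISO systems

Some parameter-varying systems are not rigid, and for an unfavorable experiment they cannot be recovered at all (Example 3). For SISO systems, a standard open-loop experiment removes this difficulty. In this subsection, barred windows have length $T=20\ell$, and $\rho_M$ refers to these windows.

**Assumption 2.** We have $m=n_y=1$, and:

1. The system is *reachable*: the states of (2) that can be reached from zero span $\mathbb R^\ell$.
2. The input $\breve u$ is independent of $\breve p$, and the second-moment matrix of $\breve u_{[1,T]}$ is positive definite.
3. The process $\breve p$ is Markov of order at most $\ell$, and $\breve p_{[1,T]}$ has a density.
4. The output $\breve y(k)$ is a function of $(\breve u(j),\breve p(j))_{j\le k}$.

A vector $\theta\in\mathbb R^{2(1+n_p)(\ell+1)}$ defines the equation $\theta^\top\mathrm{col}(w'(k-\ell),\dots,w'(k))=0$. Let $R_\theta(p)$ collect its shifts on an interval. Call $\theta$ *monic* if the coefficient of $y(k)$ is one and those of $p(k)y(k)$ are zero. The true system has $R=R_{\theta_0}$ for a monic $\theta_0$. Put

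$$\hat F(\theta,S)=\frac1M\sum_t R_\theta(\bar p_t)(\bar z_t\bar z_t^\top-S)\otimes\phi(\bar p_t).$$

Let $(\hat\theta,\hat S)$ minimize $\|\hat F(\theta,S)\|+\tau_M\|\theta\|$ over monic $\theta$ and symmetric $S$ with $\|S\|\le1+\|M^{-1}\sum_t\bar z_t\bar z_t^\top\|$. This problem is finite dimensional, but it is not convex.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (7) hold.*

*(a) If $r_{i,j}\ne0$ for some $i$ and some $j\ge1$, then for every $L>\ell$,*

$$\sup_{p\in\mathbb P^L}\mathrm{gap}\big(\ker R_{\hat\theta}(p),\mathfrak B_p\big)=O_P(\rho_M).$$

*(b) If instead the system is LTI and asymptotically stable, then there are a Gaussian input and a Gaussian noise for which $(z,\breve p)$ has the same law as the data of a system with a different behavior. Both experiments satisfy Assumptions 1 and 2, and no estimator is consistent for both.*

*Proof.* See Appendix E. ∎

## V. Data-driven simulation

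Let $E$ select from a window its first $T_{\rm i}\ge\ell$ samples and all later inputs. Given $p$ and $Ew$ for some $w\in\mathfrak B_p$, define the simulated trajectory $\hat w$ as a minimizer of $\|E\hat w-Ew\|$ over $\hat{\mathfrak B}_p$.

**Corollary 1.** *If item (i) of Theorem 1 holds, then $\|\hat w-w\|\le O_P(\rho_M)\|w\|$, uniformly in $p\in\mathbb P^L$ and $w\in\mathfrak B_p$.*

*Proof.* By (1), $E$ is injective on $\mathfrak B_p$. Compactness gives $c\in(0,1]$ with $\|Ew\|\ge c\|w\|$ on every $\mathfrak B_p$. If the gap $g$ in (i) is at most $c/4$, the same inequality holds on $\hat{\mathfrak B}_p$ with constant $c/2$. The projection $w^\circ$ of $w$ onto $\hat{\mathfrak B}_p$ satisfies $\|w-w^\circ\|\le g\|w\|$, so minimality gives $\|E(\hat w-w^\circ)\|\le2g\|w\|$. Hence $\|\hat w-w\|\le(1+4/c)g\|w\|$. ∎

## VI. Examples

**Example 1 (a static law).** Let $y_1(k)=y_2(k)=p(k-1)u(k-1)$ and $\mathbb P=[1,2]$. Then $n=m=n_p=1$, $n_w=3$ and $m'=3$, so $d_L=1+3L$. Any two windows can be joined by inserting one sample. Some finite record therefore satisfies (4) and represents every $\mathfrak B_p$. No record attains the rank $1+4L$ required in [1, Thm. 1].

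**Example 2 (a rigid system).** Consider

$$y(k)=\tfrac12p(k-1)y(k-1)+p(k)u(k)+p(k-2)u(k-2).$$

Here $R_1(\xi)=-[\,1+\xi^2\ \ \xi/2\,]$, which satisfies Lemma 2(a) by the symmetry argument in Appendix B. Let $u$ be white Gaussian, and let $p$ be i.i.d. uniform on $[-1,1]$ and independent of $u$.

The stationary state $x(1)$ lies almost surely in no proper subspace of $\mathbb R^2$. It is independent of $(u,p)_{[1,L]}$, which has a density. A functional that vanishes almost surely on the lifted windows therefore vanishes on $\mathcal V_L$, so (v) holds. By Theorem 1, (5) is consistent under every noise allowed by Assumption 1, with thresholds as in (7).

**Example 3 (the hypotheses cannot be dropped).** Consider the two systems $y(k+1)=\pm p(k)u(k)$. Let $p$ be i.i.d. uniform on $[1,2]$. Given $p$, let the $u(k)$ be independent centered Gaussian variables with variance $1/p(k)$. Both experiments satisfy (v), by the argument of Example 2.

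Let the pairs $(e_u(k),e_y(k+1))$ be i.i.d. centered Gaussian with variances $2$ and covariance $\mp1$. Given $p$, the measured pairs are independent and Gaussian with covariance

$$\begin{bmatrix}1/p(k)&\pm1\\ \pm1&p(k)\end{bmatrix}+\begin{bmatrix}2&\mp1\\ \mp1&2\end{bmatrix},$$

which does not depend on the sign. Thus rigidity in Theorem 1 cannot be replaced by mere dependence on $p$. Likewise, the independence of input and scheduling cannot be omitted from Theorem 2.

## VII. Conclusions

For rigid LPV-SA systems with quadratically exciting scheduling, the rank condition of the fundamental lemma remains necessary and sufficient for a consistent representation under independent stationary measurement noise of unknown law and spectrum. For SISO systems under Assumption 2, any scheduling dependence is enough.

The results do not cover process noise, errors in the scheduling signal, or measurement noise that is fed back into the plant. A classification of all recoverable multivariable systems remains open.

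## Appendix A. Proof of Lemma 1

Let $\mathcal E_L$ be the span of the vectors $(x(1),w'(1),\dots,w'(L))$ over all trajectories, with $\mathcal E_0=\mathcal X$. Every element of $\mathcal E_L$ satisfies the linear equations (2).

If $w'(1),\dots,w'(\ell)$ vanish, then $CA^kx(1)=0$ for $0\le k<\ell$, so $x(1)=0$. For $L\ge\ell$ this gives $\dim\mathcal E_L=d_L$ and $\dim\mathfrak B_p=n+mL$. If $\Lambda_pw\in\mathcal V_L$, then $w$ solves (2) with some $x(1)\in\mathcal X$, so $w\in\mathfrak B_p$. The reverse inclusion holds by definition.

Deleting the last block maps $\mathcal E_L$ onto $\mathcal E_{L-1}$. An element of the kernel has $x(L)=0$, so its last block lies in $\mathcal V^0=\mathcal V_1\cap\ker\eta$. We show that every element of $\mathcal V^0$ occurs in this way.

Put $f(x,u,\pi)=\mathrm{col}(1,\pi)\otimes\mathrm{col}(u,Cx+b_0(\pi)u)$ and fix $\pi_0\in\mathbb P$. If $\sum_ic_if(x_i,u_i,\pi_i)\in\ker\eta$, then $C\sum_ic_ix_i=0$, and therefore $\sum_ic_if(x_i,0,\pi_0)=0$. Thus $\mathcal V^0$ is spanned by the differences

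$$f(x,u,\pi)-f(x,0,\pi_0),\qquad x\in\mathcal X.$$

By linearity in $(x,u)$, it suffices to take states $x$ that occur at time $L$ on a trajectory. Each such difference comes from two trajectories that agree before time $L$. Hence $\dim\mathcal E_L=\dim\mathcal E_{L-1}+m'$, and induction gives $d_L=n+m'L$.

If $C\mathcal X=\mathbb R^{n_y}$, then $\mathcal V_1=\mathbb R^{(1+n_p)n_w}$, because the vectors $\mathrm{col}(1,\pi)$ span $\mathbb R^{1+n_p}$. Since $\eta$ has rank $n_y$, we obtain $m'=m+n_pn_w$. ∎

## Appendix B. Proof of Lemma 2

Let $s$ be an affine map as in Definition 1.

*(a)* Fix a scheduling window $\bar p^\circ$, and add $\sigma_k$ to $p_j(k)$ for $k\in\mathcal I=[1-\ell,L+\ell]$. Write $s=s^\circ+\sum_{k\in\mathcal I}\sigma_ks^{(k)}$.

Encode the equation at time $k$ as the coefficient of $\xi^k$. For $k\in\mathcal I$, the equations at times $k,\dots,k+\ell$ are all present. Thus

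$$R(\bar p^\circ)s+\sum_{k\in\mathcal I}\sigma_k\,\xi^kR_j(\xi)s(k)=0.$$

The quadratic terms in $\sigma$ give

$$R_j(\xi)\big(\xi^ks^{(l)}(k)+\xi^ls^{(k)}(l)\big)=0,\qquad k,l\in\mathcal I.$$

By hypothesis, every $s^{(k)}$ vanishes on $\mathcal I$. (For $k=l$, take $c'=0$.)

For $k\in[1,L]$, the equations at times $k,\dots,k+\ell$ involve only samples in $\mathcal I$. In these equations the coefficient of $\sigma_k$ gives $R_j(\xi)s^\circ(k)=0$, so $s^\circ(k)=0$. Since $\bar p^\circ$ was arbitrary, the system is $L$-rigid.

*(b)* The equations are $s_y(k+1)=-r_1(p(k))s(k)$ for $k\in[-1,L+1]$. The coefficients of $p_j(k)p_i(l)$ with $l\ne k$ show that $s(k)$ depends on $p(k)$ only. For $k\in[0,L+1]$, the sample $s_y(k)$ also depends on $p(k-1)$ only, so it is constant.

For $k\in[1,L]$, the coefficients of $p_j(k)^2$ now show that $s_u(k)$ is constant. The coefficients of $p_j(k)$ then give $r_{1,j}s(k)=0$ for all $j\ge1$, so $s(k)=0$.

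*Genericity.* The conditions in (a) for $\kappa\ge\ell+1$ all coincide. Thus (a) with $j=1$ says that finitely many matrices, linear in the coefficients, have full column rank. It suffices to give one example.

Put $q=\lceil m/n_y\rceil$ and assign each input to one row, with at most $q$ inputs per row. In row $i$ of $R_1$, give $y_i$ the entry $\xi^q$. Give the assigned inputs distinct entries $\xi^{q-h}+\xi^{q+h}$ with $1\le h\le q$, and set all other entries to zero.

The columns are independent over $\mathbb R$. The coefficients of $R_1c$ are symmetric about degree $q$, and those of $\xi^\kappa R_1c'$ about degree $q+\kappa$. A nonzero polynomial has at most one center of symmetry, so (a) holds. ∎

## Appendix C. Proof of Proposition 1

Put $\hat\psi_t=\sum_s\Pi_{ts}\phi(\bar p_s)$. These vectors have Gram matrix $\Pi K\Pi$, and they satisfy

$$\sum_ta_t\otimes\hat\psi_t=0,\qquad \sum_t\|\hat\psi_t\|^2\le\mathrm{tr}\,K=M. \tag{8}$$

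By the definition of $Z$,

$$\|\mathcal W^\top\theta\|^2=\|\hat{\mathcal T}\theta\|^2+M^{-2}\|\tilde{\mathcal H}^\top\theta\|^2,\qquad \hat{\mathcal T}\theta=\frac1M\sum_t(\theta^\top\Lambda_{p_t}z_t)\,\bar z_t\otimes\hat\psi_t. \tag{9}$$

For a unit vector $\theta\perp\mathcal V_L$, we have $\theta^\top\Lambda_{p_t}z_t=\theta^\top\Lambda_{p_t}e_t$. Hence $\|\mathcal W^\top\theta\|^2\le2\|X_1\|^2+2\|X_2\|^2+X_3$, where

$$X_1=\frac1M\sum_t\Lambda_{p_t}e_t\otimes\bar w_t\otimes\hat\psi_t,\quad X_2=\frac1M\sum_t\Lambda_{p_t}e_t\otimes\bar e_t\otimes\hat\psi_t,\quad X_3=\frac1{M^2}\sum_t\|\Lambda_{p_t}e_t\|^2.$$

The noise has zero mean, so $\mathbb EX_1=0$. Also $\mathbb EX_2=0$ by (8), because $\Lambda_{p_t}$ is linear in $a_t$ and $\mathbb E[e_t\otimes\bar e_t]$ is constant. Summing the variance bounds over coordinates gives

$$\mathbb E\|X_1\|^2\le\frac{\nu\lambda^2\beta^2}{M},\qquad \mathbb E\|X_2\|^2\le\frac{\nu^2\lambda^2n_w(L+4\ell)}{M},\qquad \mathbb EX_3\le\frac{\nu\lambda^2}{M}.$$

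By Markov's inequality, with probability at least $1-\alpha$ we have $\|\mathcal W^\top\theta\|\le\varepsilon$ for all unit $\theta\perp\mathcal V_L$. On this event, the min-max principle shows that at most $d_L$ singular values exceed $\varepsilon$. If $\dim\hat{\mathcal U}=d_L$, then $\sigma_{d_L}(\mathcal W)\|\Pi_{\hat{\mathcal U}}\theta\|\le\varepsilon$ for these $\theta$, which is the gap bound. ∎

## Appendix D. Proof of Theorem 1

### A. Two auxiliary facts

**Fact 1.** If $f(\bar p_t)$ is integrable and $\mathbb E[f(\bar p_t)\otimes\phi(\bar p_t)]=0$, then $f(\bar p_t)=0$ almost surely.

Indeed, the continuous function $\omega\mapsto\mathbb E[f(\bar p_t)\exp(\mathrm i\omega^\top\bar p_t)]$ vanishes, and a finite signed measure is determined by its Fourier transform.

**Fact 2.** Let $X$ and $\hat X$ be linear maps on a Euclidean space with $\big|\|\hat Xx\|-\|Xx\|\big|\le\epsilon\|x\|$ for all $x$. Let $\gamma$ be the least positive singular value of $X$, with $\gamma=\infty$ if $X=0$. If $\epsilon\le\tau<\gamma/2$, then $\ker_\tau\hat X$ and $\ker X$ have equal dimension, and their gap is at most $2\epsilon/\gamma$.

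Indeed, corresponding singular values differ by at most $\epsilon$, which gives the equality of dimensions. For a unit $x\in\ker X$, we have $\epsilon\ge\|\hat Xx\|\ge(\gamma/2)\,\mathrm{dist}(x,\ker_\tau\hat X)$.

### B. The limit of the weighted Hankel matrix

We have $\hat\psi_t=\phi(\bar p_t)-\hat Qa_t$, where $\hat Q$ is the sample version of

$$Q=\mathbb E[\phi(\bar p_t)a_t^\top]\,(\mathbb E[a_ta_t^\top])^+.$$

Almost surely all $a_t$ lie in the image of $\mathbb E[a_ta_t^\top]$, and this matrix is invertible on its image. Hence $\hat Q-Q=O_P(\rho_M)$.

Put $\psi_t=\phi(\bar p_t)-Qa_t$. All sample means in $\hat{\mathcal T}$ are linear images of the sample mean of (6). Thus $\|\hat{\mathcal T}-\mathcal T\|=O_P(\rho_M)$, where

$$\mathcal T\theta=\mathbb E[(\theta^\top\Lambda_{p_t}z_t)\,\bar z_t\otimes\psi_t].$$

Assumption 1 gives

$$\mathbb E[(\theta^\top\Lambda_{p_t}z_t)\,\bar z_t\mid\bar p_t]=s_\theta(\bar p_t)+\mathbb E[\bar e_te_t^\top]\Lambda_{p_t}^\top\theta,\qquad s_\theta(\bar p_t):=\mathbb E[(\theta^\top\Lambda_{p_t}w_t)\,\bar w_t\mid\bar p_t].$$

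The noise term is affine in $\bar p_t$, and $\mathbb E[a_t\otimes\psi_t]=0$. Therefore

$$\mathcal T\theta=\mathbb E[s_\theta\otimes\psi_t]=\mathbb E[(s_\theta-s_\theta^{\rm aff})\otimes\phi(\bar p_t)],\qquad s_\theta^{\rm aff}=\mathbb E[s_\theta a_t^\top](\mathbb E[a_ta_t^\top])^+a_t .$$

By Fact 1,

$$\mathcal T\theta=0\iff s_\theta\text{ agrees almost surely with an affine map}. \tag{10}$$

Let $\mathcal U=(\ker\mathcal T)^\perp$, and let $\mathcal D$ be the image of $\mathbb E[\Lambda_{p_t}w_tw_t^\top\Lambda_{p_t}^\top]$. If $\theta\perp\mathcal D$, then $s_\theta=0$. Hence

$$\mathcal U\subseteq\mathcal D\subseteq\mathcal V_L. \tag{11}$$

The last term in the first formula of (9) is $O_P(1/M)\|\theta\|^2$. Fact 2 therefore gives $\mathrm{gap}(\hat{\mathcal U},\mathcal U)=O_P(\rho_M)$. Applying Fact 2 again, to $(I-\Pi_{\mathcal U})\Lambda_p$, gives for each fixed $p$

$$\mathrm{gap}\big(\hat{\mathfrak B}_p,\{w:\Lambda_pw\in\mathcal U\}\big)=O_P(\rho_M). \tag{12}$$

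### C. The equivalences

By (11) and the convergence of $\hat{\mathcal U}$, each of (iii) and (iv) is equivalent to $\mathcal U=\mathcal V_L$.

Item (i) implies (ii), since subspaces at gap less than one have equal dimension. By Lemma 1, the limit space in (12) is contained in $\mathfrak B_p$. Item (ii) forces equality for every $p$, and hence $\mathcal U=\mathcal V_L$.

Conversely, suppose $\mathcal U=\mathcal V_L$. By Lemma 1, $(I-\Pi_{\mathcal U})\Lambda_p$ has kernel $\mathfrak B_p$ and constant rank on the compact set $\mathbb P^L$. Its least positive singular value is therefore bounded below. So (12) holds uniformly in $p$, which is (i).

The columns of $\mathcal H$ lie in $\mathcal D$ almost surely, and by the ergodic theorem they eventually span it. Thus (v) is equivalent to $\mathcal D=\mathcal V_L$. By (11), items (i)–(iv) imply (v).

Finally, assume rigidity and quadratic excitation, and let $\mathcal T\theta=0$. By (10), we may take $s_\theta$ to be affine. Since $R(\bar p_t)\bar w_t=0$, we have $R(\bar p_t)s_\theta(\bar p_t)=0$ almost surely. The entries of this expression have degree at most two, so they vanish identically.

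Rigidity now gives $\mathbb E[(\theta^\top\Lambda_{p_t}w_t)\,w_t\mid\bar p_t]=0$. Multiplying by $\theta^\top\Lambda_{p_t}$ and taking expectations yields $\mathbb E(\theta^\top\Lambda_{p_t}w_t)^2=0$, that is, $\theta\perp\mathcal D$. Hence $\mathcal U=\mathcal D$, and (v) implies (i)–(iv). ∎

## Appendix E. Proof of Theorem 2

We work on $[1,T]$ and omit bars. Put

$$\Gamma(p)=\mathbb E[ww^\top\mid p],\qquad \Sigma=\mathbb E[ee^\top].$$

Split $p=(p_{\rm i},p_{\rm f})$ into its first $\ell$ samples and the rest. Reachability gives $n=\ell$, so Lemma 1 gives $\mathcal V_{\ell+1}^\perp=\mathbb R\theta_0$.

Steps 1–5 prove (a). The idea is that a false law would produce a matrix of rank at least $17\ell$, while a change in the noise covariance can account for rank at most $16\ell$.

**Step 1: a lower bound on the rank.** Let $\mathcal B(p)$ map an input to the trajectory with $x(1)=0$. We claim that, for $\theta\notin\mathbb R\theta_0$,

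$$\mathrm{rank}\,R_\theta(p)\mathcal B(p)\ge T-2\ell\quad\text{for Lebesgue almost all }p. \tag{13}$$

The $(k,j)$ entry of this matrix vanishes for $j>k$. For $j\le k$, it is a polynomial $g_{k-j}(p(j),\dots,p(k))$ whose form depends only on $k-j$.

The spans of the states reached from zero increase with the number of steps until they stabilize. Hence the states reached in $\ell$ steps span $\mathbb R^\ell$. Since $\theta\notin\mathcal V_{\ell+1}^\perp$, the row at time $2\ell+1$ is not identically zero. So the least $\delta$ with $g_\delta\not\equiv0$ satisfies $\delta\le2\ell$.

The rows $k\in[2\ell+1,T]$ and the corresponding columns $k-\delta$ form a triangular matrix whose diagonal is nonzero almost everywhere. This proves (13).

The input is independent of $p$. Therefore $\mathbb E[wu^\top\mid p]$ differs from $\mathcal B(p)\mathbb E[uu^\top]$ only by the contribution of $x(1)$, which has rank at most $\ell$. This matrix consists of columns of $\Gamma(p)$, so

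$$\theta\notin\mathbb R\theta_0\ \Longrightarrow\ \mathrm{rank}\,R_\theta(p)\Gamma(p)\ge T-3\ell=17\ell\quad\text{almost surely}. \tag{14}$$

**Step 2: an upper bound on the rank.** We claim that, for almost every $p_{\rm i}$ and every symmetric $\Xi$,

$$R(p)\,\Xi\,R(p)^\top=0\ \text{ for all real }p_{\rm f}\ \Longrightarrow\ \mathrm{rank}\,\Xi\le8\ell. \tag{15}$$

Choose $j\ge1$ such that the $(\ell+1)\times2$ matrix $D=\mathrm{col}(r_{0,j},\dots,r_{\ell,j})$ is nonzero. For $k\in\mathcal I=[\ell+1,T-\ell]$, let $D_k=\partial R/\partial p_j(k)$. This is a copy of $D$ placed in the rows $k,\dots,k+\ell$ and the columns of $w(k)$.

Expand the identity in (15) about a point $p^\circ=(p_{\rm i},p_{\rm f}^\circ)$, and put $R^\circ=R(p^\circ)$. We find that $R^\circ\Xi R^{\circ\top}=0$ and $D_k\Xi D_k^\top=0$. We also find that $D_k\Xi R^{\circ\top}$ and $D_k\Xi D_l^\top$ are skew-symmetric.

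For $k\ne l$, the images of $D_k$ and $D_l$ are distinct spaces of the same dimension, which is at most two. The image of the skew-symmetric matrix $D_k\Xi D_l^\top$ lies in their intersection, so its rank is at most one. Skew-symmetric matrices have even rank, and hence $D_k\Xi D_l^\top=0$ for all $k,l\in\mathcal I$. There are two cases.

- If $\mathrm{rank}\,D=2$, the rows of the $D_k$ span a subspace of codimension $4\ell$, and the bilinear form $\Xi$ vanishes on it.
- If $\mathrm{rank}\,D=1$, then $D_k\Xi R^{\circ\top}=0$ as well. The form $\Xi$ then vanishes on the span of the rows of $R^\circ$ and of the $D_k$. Let $\zeta^\top$ span the row space of $D$. The orthogonal complement of this span is
$$\{w\in\ker R^\circ:\ \zeta^\top w(k)=0\text{ for }k\in\mathcal I\}.$$
The functional $\zeta^\top w(k)$ has no scheduling part, so it is not a multiple of $\theta_0$. By Fubini's theorem, for almost every $p_{\rm i}$ we can choose $p_{\rm f}^\circ$ such that (13) holds for this functional. Discarding the last $\ell$ rows leaves rank at least $T-3\ell$. Since $\dim\ker R^\circ=T+\ell$, the complement has dimension at most $4\ell$.

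A symmetric form that vanishes on a subspace of codimension at most $4\ell$ has rank at most $8\ell$. This proves (15). Taking $\Xi$ to be an orthogonal projector, we also obtain

$$\dim\{w:R(p)w=0\text{ for all }p_{\rm f}\}\le8\ell. \tag{16}$$

**Step 3: uniqueness.** Let $\theta$ be monic and $\Delta$ symmetric, and suppose that

$$R_\theta(p)(\Gamma(p)-\Delta)=0\quad\text{almost surely}. \tag{17}$$

We show that $\theta=\theta_0$.

Order the coordinates as $w=\mathrm{col}(v,y_{\rm f})$, where $v=\mathrm{col}(u_{[1,T]},y_{[1,\ell]})$. Up to invertible left factors, $R=[G\ \ {-I}]$ and $R_\theta=[G'\ \ {-I}]$, with $G$ and $G'$ polynomial in $p$.

By Assumption 2, $v$ and $p_{\rm f}$ are independent given $p_{\rm i}$. Thus $\Phi=\mathbb E[vv^\top\mid p]$ depends on $p_{\rm i}$ only, and

$$\Gamma=\mathrm{col}(I,G)\,\Phi\,\mathrm{col}(I,G)^\top.$$

With $\Phi'=\Phi-\Delta_{vv}$, the two block columns of (17) give

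$$G\Phi-\Delta_{{\rm f}v}=G'\Phi',\qquad G\Phi G^\top-\Delta_{\rm ff}=G'\Phi'G'^\top. \tag{18}$$

For almost every value of $p_{\rm i}$, these polynomial identities in $p_{\rm f}$ hold on a set of positive Lebesgue measure, and hence for all $p_{\rm f}$. Define

$$Y=\mathrm{col}(\Phi,\Delta_{{\rm f}v}),\qquad \Xi=\mathrm{blkdiag}(\Phi,-\Delta_{\rm ff})-Y\Phi'^+Y^\top,\qquad P=I-\Phi'\Phi'^+.$$

None of these matrices depends on $p_{\rm f}$. By (18),

$$[G\ \ {-I}]\,\Xi\,[G\ \ {-I}]^\top=0,\qquad [G\ \ {-I}]\,YP=0.$$

So (15) gives $\mathrm{rank}\,\Xi\le8\ell$, and (16) gives $\mathrm{rank}\,\Phi P\le8\ell$. Moreover,

$$(G-G')\Phi=[G\ \ {-I}]\,\Xi\,\mathrm{col}(I,0)-G'P\Phi .$$

Since $R_\theta\Gamma$ equals $(G'-G)\Phi\,\mathrm{col}(I,G)^\top$ up to an invertible factor, its rank is at most $16\ell$. By (14) and monicity, $\theta=\theta_0$.

**Step 4: a linear error bound.** The expectation of $\hat F$ is

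$$F(\theta,S)=\mathbb E[R_\theta(p)(\Gamma(p)+\Sigma-S)\otimes\phi(p)].$$

We claim that on each compact set of pairs $(\theta,S)$, with $\theta$ monic and $S$ symmetric, there is $c>0$ such that

$$\|F(\theta,S)\|\ge c\,\|\theta-\theta_0\|. \tag{19}$$

Otherwise there is a sequence $(\theta_i,S_i)\to(\theta_*,S_*)$ with $t_i=\|\theta_i-\theta_0\|>0$, such that $F(\theta_i,S_i)/t_i\to0$ and $(\theta_i-\theta_0)/t_i\to\vartheta$. Then $F(\theta_*,S_*)=0$. Put $\Delta_*=S_*-\Sigma$. Fact 1 and Step 3 give $\theta_*=\theta_0$, and hence $R(p)\Delta_*=0$ identically.

By linearity in $\theta$,

$$F(\theta_i,S_i)=F(\theta_i-\theta_0,S_i)+F(\theta_0,S_i).$$

The last term lies in the space $\{\mathbb E[R(p)\Delta\otimes\phi(p)]:\Delta=\Delta^\top\}$, which is finite dimensional and thus closed. Dividing by $t_i$ and passing to the limit shows that $F(\vartheta,S_*)$ lies in this space too. By Fact 1, some symmetric $\Delta'$ satisfies

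$$R_\vartheta(p)(\Gamma(p)-\Delta_*)=R(p)\Delta'\quad\text{almost surely}.$$

Multiplying on the right by $R(p)^\top$ gives $R\Delta'R^\top=0$ almost surely, and hence identically. By (15), both $\Delta_*$ and $\Delta'$ have rank at most $8\ell$, so $\mathrm{rank}\,R_\vartheta\Gamma\le16\ell$.

Now (14) gives $\vartheta\in\mathbb R\theta_0$. But $\vartheta$ is a unit vector whose leading output coefficient is zero. This contradiction proves (19).

**Step 5: the estimator.** With probability tending to one, $(\theta_0,\Sigma)$ is feasible and $\hat S$ lies in a fixed ball. Since $\hat F(\theta_0,\Sigma)=O_P(\rho_M)$, optimality gives

$$\|\hat F(\hat\theta,\hat S)\|+\tau_M\|\hat\theta\|\le O_P(\rho_M)+\tau_M\|\theta_0\|.$$

By (7), $\|\hat\theta\|\le\|\theta_0\|+1$ with probability tending to one. On bounded sets, $\hat F-F=O_P(\rho_M)$ uniformly. Thus (19) yields

$$c\,\|\hat\theta-\theta_0\|\le O_P(\rho_M)+\tau_M\|\hat\theta-\theta_0\|,$$

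so $\hat\theta-\theta_0=O_P(\rho_M)$.

On the horizon $L$, both $R(p)$ and $R_{\hat\theta}(p)$ have full row rank. The least singular value of $R(p)$ is bounded below on $\mathbb P^L$. Fact 2 then gives the uniform gap bound in (a).

**Proof of (b).** Let $w^+$ be the stationary trajectory of the LTI system for a white Gaussian input. Let $w^-$ be an independent trajectory of the same kind for the system whose input coefficients have the opposite sign. Take both independent of $\breve p$.

By reachability, the input coefficients are not all zero. The two systems therefore have different monic vectors, and hence different spaces $\mathcal V_{\ell+1}$.

The process $z=w^++w^-$ is a measurement of the first system with noise $w^-$. It is also a measurement of the second system with noise $w^+$. Both descriptions satisfy Assumptions 1 and 2. ∎
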